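# Optimality of the decay condition in strong large deviations for arbitrary sequences

Claude

*Autonomous unpublished manuscript*

**Abstract** Joutard (Ann. Inst. Stat. Math. 65:49–67, 2013) proved the Bahadur–Rao formula, at speed $b_n$, for sequences whose normalized cumulant generating function is analytic and bounded on a disc and has a two-term expansion. He also assumed that the tilted characteristic function is $o(b_n^{-1/2})$ away from the origin. We study how far this last condition can be weakened. Without it, the ratio of the tail probability to the formula has all its limit points in an interval determined by an obstacle problem. With $O$ in place of $o$, the formula can fail: every sequence satisfying the assumptions on a slightly larger disc can be perturbed into a counterexample. Under a convexity condition, which always holds on small discs, these counterexamples attain every interior point of the interval. Finally, the formula remains true at most levels when the decay is $o(b_n^{-1/4})$ uniformly in the tilt, and this rate is also optimal. The examples are the normal mean, the normal sample variance, and the Wilcoxon and Kendall statistics.

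**Keywords** Large deviations · Bahadur–Rao theorem · Obstacle problem · Extremal functions · Rudin–Shapiro polynomials

## 1 Introduction

Consider the mean $\overline X_n$ of $n$ independent copies of a random variable with cumulant generating function (c.g.f.) $\varphi$. Suppose that $\varphi$ is finite near $\tau>0$, and put $a=\varphi'(\tau)$, $\sigma^2=\varphi''(\tau)$ and $I(a)=\tau a-\varphi(\tau)$. For a nonlattice law, Bahadur and Rao (1960) showed that

$$\mathbb P(\overline X_n\ge a)\sim\frac{e^{-nI(a)}}{\tau\sigma\sqrt{2\pi n}}.\tag{1}$$

For a lattice law of span $h$ (see also Blackwell and Hodges 1959), the right side must be multiplied by a factor between $r_-(\tau h)$ and $r_+(\tau h)$, where

$$r_-(\theta)=\frac{\theta}{e^\theta-1},\qquad r_+(\theta)=\frac{\theta}{1-e^{-\theta}},\qquad r_\pm(0)=1.\tag{2}$$

Chaganty and Sethuraman (1993) extended (1) to arbitrary sequences, with $n$ replaced by a speed $b_n$. Joutard (2013) gave a version in which the rate function and the constants do not depend on $n$. Both papers assume that the normalized c.g.f. is analytic and bounded on a disc, and that the tilted characteristic function is $o(b_n^{-1/2})$ away from the origin. Féray et al. (2016) obtained similar expansions from mod-$\phi$ convergence on a whole vertical strip. Thäle and Tuchel (2026) established convergence of this type on other domains for cyclotomic models.

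Some decay condition is needed because of lattice laws. Smoothed lattice laws cause similar oscillations in local limit theorems (Bobkov and Marsiglietti 2019). In these examples the characteristic function does not decay at all at certain frequencies, so they say nothing about the necessary rate. We know of no earlier result on that rate, or on the exact range of the prefactor when the condition is dropped.

This paper treats both questions under Joutard's other assumptions.

- Theorem 1 shows that, with no decay condition, the ratio of the tail probability to the Bahadur–Rao formula lies asymptotically between $r_-(\theta)$ and $r_+(\theta)$. The parameter $\theta$ comes from the free boundary of an obstacle problem.
- Theorem 2, the main result, constructs absolutely continuous counterexamples with decay $O(b_n^{-1/2})$. It starts from any sequence satisfying the assumptions on a slightly larger disc. Under a convexity condition (C), the counterexamples attain every value strictly between $r_-(\theta)$ and $r_+(\theta)$. Replacing $o$ by $O$ then costs as much as deleting the decay condition, apart from the two endpoints.
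- Theorem 3 shows that decay $O(\varepsilon_n)$, uniformly in the tilt, confines the failure of the formula to a set of levels of measure $O(\sqrt{b_n}\,\varepsilon_n^2)$. This order is attained whenever $b_n^{-1/2}\le\varepsilon_n\le b_n^{-1/4}$.

Several tools are borrowed. The passage from a spectral gap to the constants (2) is the argument of Graham and Vaaler (1981) for the finite form of the Wiener–Ikehara theorem. Potential theory was used by Michelen and Sahasrabudhe (2019) to derive limit theorems from zero-free regions. Our counterexamples adapt the construction of peak functions by Hörmander's $\bar\partial$-estimate, as in Tian (1990) and Berman (2009). The additional difficulty here is to obtain the transform of a positive measure. The free boundary arguments follow classical ones (Friedman 1982; Caffarelli 1998).

Section 2 contains the assumptions, theorems and examples. The lemmas are in Sect. 3, and the theorems are proved in Sect. 4.

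## 2 Main results

### 2.1 Notation and assumptions

Let $Z_n$ be real random variables and let $b_n\to\infty$. We usually write $b$ for $b_n$. Set

$$S_n=bZ_n,\qquad \Phi_n(z)=\mathbb E e^{zS_n},\qquad \varphi_n=b^{-1}\log\Phi_n .$$

We write $z=x+iy$, $D_\alpha=\{|z|<\alpha\}$ and $\Sigma_\alpha=\{|x|<\alpha\}$. Suppose that $\varphi_n\to\varphi$ on $(-\alpha,\alpha)$. Fix $\tau\in(0,\alpha)$, and define $a$, $\sigma$ and $I(a)$ as in Sect. 1. Put

$$\Delta_n(\xi;\delta,\lambda)=\sup_{\delta<|t|\le\lambda}\frac{|\Phi_n(\xi+it)|}{\Phi_n(\xi)},\tag{3}$$

with $\sup\emptyset=0$. The assumptions of Joutard (2013) are the following.

**(A.1)** For large $n$, the functions $\varphi_n$ are analytic and uniformly bounded in $D_\alpha$.

**(A.2)** We have $\varphi''(\tau)>0$, and $b(\varphi_n-\varphi)$ converges uniformly to a $C^1$ function $H$ on an open interval $\mathcal V\subset(-\alpha,\alpha)$ containing $\tau$.

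**(A.3)** $\Delta_n(\tau;\delta,\lambda)=o(b^{-1/2})$ for all $0<\delta<\lambda$.

We have made the uniformity in (A.2) explicit, as it is used in the proof of Joutard's Lemma 1. By Vitali's theorem, (A.1) implies that $\varphi$ is analytic in $D_\alpha$ and that $\varphi_n\to\varphi$ locally uniformly there. Joutard's conclusion under (A.1)–(A.3) is that

$$R_n(a):=\tau\sigma\sqrt{2\pi b}\;e^{bI(a)-H(\tau)}\,\mathbb P(Z_n\ge a)\tag{4}$$

tends to 1.

Call a subharmonic function $u$ on $\Sigma_\alpha$ *admissible* if

$$u(z)\le\varphi(x)\ \text{ on }\Sigma_\alpha,\qquad u(z)\le\operatorname{Re}\varphi(z)\ \text{ on }D_\alpha .\tag{5}$$

Let $U$ be the supremum of all admissible functions. Its upper semicontinuous regularization is admissible, so $U$ is itself admissible. The *contact set*

$$\Lambda=\{z\in\Sigma_\alpha:U(z)=\varphi(x)\}$$

is relatively closed and symmetric about the real axis. Define

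$$T=\inf\{y>0:\tau+iy\in\Lambda\},\qquad T^*=\inf\{y>0:\tau+it\in\operatorname{int}\Lambda\text{ for all }t>y\}.$$

Then $T\le T^*$. Put $\theta=2\pi\tau/T$ and $\theta^*=2\pi\tau/T^*$. These quantities depend only on $\varphi$, $\alpha$ and $\tau$.

We shall use two further conditions.

**(A$'$.1)** Assumption (A.1) holds on a disc $D_{\alpha'}$ with $\alpha'>\alpha$.

**(C)** The function $\psi(x)=\operatorname{Re}\varphi\big(x+i\sqrt{\alpha^2-x^2}\big)$ is convex on $[-\alpha,\alpha]$.

Condition (C) always holds when $\alpha$ is small enough. Indeed, if $\varphi(z)=\sum c_kz^k$, then $\psi(x)=\sum c_k\alpha^k\mathsf T_k(x/\alpha)$, where the $\mathsf T_k$ are the Chebyshev polynomials. Since $|\mathsf T_k''|\le k^4$ on $[-1,1]$, we get $\psi''=2\varphi''(0)+O(\alpha)$. Lemma 1 below shows that $\varphi''(0)>0$.

### 2.2 The range of the prefactor and the decay thresholds

The first theorem describes what survives without (A.3).

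**Theorem 1** *Under* (A.1) *and* (A.2), *we have $T>0$ and*

$$r_-(\theta)\le\liminf_{n\to\infty}R_n(a)\le\limsup_{n\to\infty}R_n(a)\le r_+(\theta).\tag{6}$$

In the converse, a tilde marks quantities attached to the new sequence.

**Theorem 2** *Let $(Z_n)$ satisfy* (A$'$.1), (A.2) *and* (A.3). *Then $\theta^*>0$, and for every $r\in(r_-(\theta^*),r_+(\theta^*))$ there are absolutely continuous random variables $\widetilde Z_n$ such that:*

(a) *$\sup_{D_\alpha}|\widetilde\Phi_n/\Phi_n-1|\to0$, so that* (A.1) *and* (A.2) *hold with the same $b_n$, $\alpha$, $\varphi$ and $H$;*

(b) *$\widetilde\Delta_n(\tau;\delta,\lambda)=O(b^{-1/2})$ for all $0<\delta<\lambda$;*

(c) *$\widetilde R_n(a)\to r$.*

*Properties* (a) *and* (c) *can also be achieved for $r=r_\pm(\theta^*)$. If* (C) *holds, then $\theta^*=\theta$.*

Thus, in the setting of Theorem 2 with (C), the possible limits of (4) under (A.1)–(A.2) form exactly the interval $[r_-(\theta),r_+(\theta)]$. Without (C) we do not determine this set: it lies between the intervals given by $\theta^*$ and by $\theta$.

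We now let the level vary. Let $K\subset\mathcal V\cap(0,\alpha)$ be a nondegenerate compact interval. For $a'=\varphi'(\xi)$ with $\xi\in K$, define $R_n(a')$ by (4) with $\xi$ in place of $\tau$. Let

$$B_n(\eta)=\operatorname{Leb}\{a'\in\varphi'(K):|R_n(a')-1|>\eta\}.$$

**Theorem 3** (i) *Assume* (A.1), (A.2) *and*

$$\sup_{\xi\in K}\Delta_n(\xi;\delta,\lambda)=O(\varepsilon_n)\quad\text{for all }0<\delta<\lambda.\tag{7}$$

*Then $B_n(\eta)=O(\sqrt b\,\varepsilon_n^2)$ for every $\eta>0$.*

(ii) *Let $\alpha$, $K$ and $(b_n)$ be given, and let $b^{-1/2}\le\varepsilon_n\le b^{-1/4}$. There is an absolutely continuous sequence satisfying the assumptions of* (i), *with $\varphi(z)=z^2/2$ and $H=0$, such that $B_n(\eta)\ge c\sqrt b\,\varepsilon_n^2$ for some $c,\eta>0$ and all large $n$.*

In particular, $\varepsilon_n=o(b^{-1/4})$ implies that $R_n\to1$ in measure, whereas $\varepsilon_n=b^{-1/4}$ does not.

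### 2.3 Examples

*Example 1. The normal mean.* Let $Z_n$ have law $\mathcal N(0,1/n)$ and let $b_n=n$, so that $\varphi(z)=z^2/2$. Assumptions (A$'$.1), (A.2) and (A.3) hold for all $0<\tau<\alpha$.

**Corollary 1** *For this $\varphi$ and all $0<\tau<\alpha$, the bounds* (6) *are optimal, and*

$$\frac{2\log2}{\pi}\,\alpha\le T\le1.9\,\alpha .\tag{8}$$

*Proof* The function $\psi(x)=x^2-\alpha^2/2$ is convex, so Theorem 2 gives optimality. To prove (8), we may take $\alpha=1$ by scaling.

Put $R=1.9$ and $w_1(z)=(|z|^2-R^2)/4-(R^2/2)\log(|z|/R)$ for $1\le|z|\le R$. Extend $w_1$ continuously by constants. Then $w_1\ge0$, its distributional Laplacian is at most 1, and $w_1>1/2$ on $D_1$. Hence $x^2/2-w_1$ is admissible, and $T\le R$.

For the lower bound, consider the harmonic function

$$V(z)=\tfrac12-\tfrac4\pi\cos(\pi x/2)e^{-\pi y/2}.$$

On the upper unit semicircle,

$$\tfrac4\pi\cos(\pi x/2)\le2(1-|x|)\le(1-x^2)(1+y^2)\le(1-x^2)e^{\pi y/2}.$$

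So $V\ge x^2-1/2=U$ there, by Lemma 3(ii). Also $U\le1/2$, while $V\to1/2$ at the sides of the strip and as $y\to+\infty$. The maximum principle gives $U\le V$ above the semicircle, and in particular at the contact point $\tau+iT$. The product formula for the cosine gives $\cos(\pi\tau/2)\ge\frac\pi4(1-\tau^2)$. It follows that $e^{-\pi T/2}\le1/2$. ∎

By (8), $\theta\le\pi^2/\log2$. Thus (6) gives absolute constants for all $\tau<\alpha$, although the vertical chord of $D_\alpha$ through $\tau$ shrinks to a point as $\tau\to\alpha$.

The upper bound in (8) shows that the classical lattice corrections do not fill the interval. If $S_n$ has a fixed span $h$, then $|\Phi_n|$ has period $2\pi i/h$. Under (A.1) with $\varphi(z)=z^2/2$, this forces $2\pi/h\ge2\alpha$, and so $\tau h\le\pi\tau/\alpha<\theta$.

*Example 2. The sample variance.* For the unbiased variance of a normal sample with variance $v$, take $b_n=n$. Then $\varphi(z)=-\frac12\log(1-2vz)$, and (A.1)–(A.3) hold on every disc of radius less than $1/(2v)$ (Joutard 2013, Example 2).

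**Corollary 2** *For this $\varphi$, the bounds* (6) *are optimal whenever $0<\tau<\alpha<1/(2v)$.*

*Proof* The function $\psi(x)=-\frac14\log(1-4vx+4v^2\alpha^2)$ is convex. ∎

*Example 3. The Wilcoxon and Kendall statistics.* With $b_n=n$ and the normalizations of Joutard (2013, Examples 3 and 4), the functions $\Phi_n$ under the null hypotheses are, respectively,

$$\prod_{k=1}^n\frac{1+e^{kz/n}}2\qquad\text{and}\qquad\prod_{k=1}^n\frac{\sinh(2kz/(n-1))}{k\sinh(2z/(n-1))}.$$

Up to a linear term,

$$\varphi(z)=\sum_{k\ge1}\int_0^1\log(1+u^2z^2/c_k^2)\,du,$$

where $c_k=(2k-1)\pi$ in the first case and $c_k=k\pi/2$ in the second.

The products show that (A.1) holds on every disc of radius less than $c_1$. Assumption (A.2) follows from the trapezoidal rule, as in Joutard's paper, and that paper also gives (A.3) for the Wilcoxon statistic. For Kendall's statistic, every factor is a moment generating function. Those with $k\ge n/2$ are uniformly close, on compact sets, to the transforms of the uniform laws on $[-2k/n,2k/n]$. Hence (3) is exponentially small.

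**Corollary 3** *The bounds* (6) *are optimal for the Wilcoxon function $\varphi$ when $0<\tau<\alpha\le\pi/2$, and for the Kendall function $\varphi$ when $0<\tau<\alpha\le\pi/4$.*

*Proof* Put $\rho=u\alpha/c_k\le1/2$ and $X=x/\alpha$. On $|z|=\alpha$, the real part of the integrand is $\frac12\log((1-\rho^2)^2+4\rho^2X^2)$. Its second derivative in $X$ is smallest at $|X|=1$, where it equals

$$\frac{4\rho^2(1-6\rho^2+\rho^4)}{(1+\rho^2)^4}.$$

On $(0,1/2]$, this expression changes sign once, from positive to negative. Its integral over that interval is

$$4\int_0^{\arctan(1/2)}\sin^2t\cos4t\,dt=\frac8{375}>0.$$

So its integral over every initial subinterval is positive, and (C) holds. ∎

## 3 Lemmas

Write $\widehat G(t)=\int G(s)e^{-its}ds$. Let $\mathcal B_\lambda$ be the class of continuous integrable functions $G$ for which $\widehat G$ vanishes outside $[-\lambda,\lambda]$. For real $\xi$, define a rescaled tilted law $\mu_{n,\xi}$ by

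$$\int G\,d\mu_{n,\xi}=\frac{\sqrt{2\pi b\varphi''(\xi)}}{\Phi_n(\xi)}\;\mathbb E\big[e^{\xi S_n}G(S_n-b\varphi_n'(\xi))\big].$$

For $\xi>0$, let $e_\xi(s)=e^{-\xi s}\mathbf 1_{\{s\ge0\}}$. With $u=b(a'-\varphi_n'(\xi))$, we have

$$\mathbb P(Z_n\ge a')=\frac{\Phi_n(\xi)e^{-\xi ba'}}{\sqrt{2\pi b\varphi''(\xi)}}\int e_\xi(s-u)\,d\mu_{n,\xi}(s).\tag{9}$$

**Lemma 1** *Assume* (A.1) *and* (A.2).

(i) *We have $\varphi''>0$ on $(-\alpha,\alpha)$, and $\varphi_n'-\varphi'=o(b^{-1/2})$ locally uniformly on $\mathcal V$.*

(ii) *Let $K\subset(-\alpha,\alpha)$ be compact, and fix a sufficiently small $\delta>0$. Uniformly in $\xi\in K$, $u\in\mathbb R$ and $G\in\mathcal B_\lambda$,*

$$\int G(s-u)\,d\mu_{n,\xi}(s)=\int G(s-u)e^{-s^2/(2b\varphi''(\xi))}ds+\Theta_n(u)+o(\|G\|_1).\tag{10}$$

*Here, for a constant $C_\lambda$ independent of $n$, $\xi$ and $G$,*

$$\|\Theta_n\|_\infty+\|\Theta_n\|_2\le C_\lambda\|G\|_1\sqrt b\,\Delta_n(\xi;\delta,\lambda).\tag{11}$$

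*Proof* (i) Since $|\Phi_n(z)|\le\Phi_n(x)$, we have $\operatorname{Re}\varphi(z)\le\varphi(x)$ in $D_\alpha$. On the real interval, $\varphi$ is convex and not affine. If $\varphi''(\xi)=0$, the first nonlinear term of $\varphi(\xi+\zeta)$ is therefore $c\zeta^k$, with $c>0$ and $k\ge4$ even. Taking $\zeta=\epsilon e^{2\pi i/k}$ with $\epsilon$ small contradicts the inequality.

The functions $g_n=b(\varphi_n-\varphi)$ are locally uniformly bounded on $\mathcal V$, and $g_n''=o(b)$ locally uniformly. Taylor's formula with step $M/\sqrt b$ gives $|g_n'|\le C\sqrt b/M+o(\sqrt b)$. Let $M\to\infty$.

(ii) The centered tilted characteristic function is

$$k_n(t)=\exp\{b[\varphi_n(\xi+it)-\varphi_n(\xi)-it\varphi_n'(\xi)]\}.$$

The bracket equals $-\varphi_n''(\xi)t^2/2+O(|t|^3)$, uniformly in $\xi\in K$ and large $n$. Thus $|k_n(t)|\le e^{-cbt^2}$ for $|t|\le\delta$. After rescaling by $\sqrt b$, dominated convergence gives

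$$\sup_{\xi\in K}\sqrt b\int_{-\delta}^\delta\big|k_n(t)-e^{-b\varphi''(\xi)t^2/2}\big|\,dt\to0.$$

Fourier inversion now yields (10), with

$$\Theta_n(u)=\sqrt{\frac{b\varphi''(\xi)}{2\pi}}\int_{\delta<|t|\le\lambda}\widehat G(t)\,e^{-it(u+b\varphi_n'(\xi))}\,\frac{\Phi_n(\xi+it)}{\Phi_n(\xi)}\,dt.$$

The triangle inequality and Plancherel's theorem give (11). ∎

The next lemma is due to Graham and Vaaler (1981). It is also the case $c=0$ of Theorem 2 in Carneiro and Littmann (2013).

**Lemma 2** *For $\xi,\lambda>0$ there are $G^\pm\in\mathcal B_\lambda$ such that $G^-\le e_\xi\le G^+$ and $\xi\int G^\pm=r_\pm(2\pi\xi/\lambda)$. In particular, $\|G^\pm-e_\xi\|_1\le2\pi/\lambda$.*

We turn to the contact set. Put $\gamma(x)=\sqrt{\alpha^2-x^2}$ and $\Omega=\{z\in\Sigma_\alpha:y>\gamma(x)\}$.

We use the following gluing principle (Ransford 1995, Theorem 2.4.5). Let $u$ be subharmonic on $\Sigma_\alpha$, and let $v$ be subharmonic on an open subset $O$. If $\limsup_{z\to\zeta}v(z)\le u(\zeta)$ for all $\zeta\in\Sigma_\alpha\cap\partial O$, then replacing $u$ by $\max(u,v)$ on $O$ preserves subharmonicity.

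**Lemma 3** *Assume* (A$'$.1) *and* (A.2).

(i) *We have $T^*<\infty$ and $\operatorname{int}\Lambda\cap\overline{D_\alpha}=\emptyset$.*

(ii) *If* (C) *holds, then $U=\psi(x)$ on $\Sigma_\alpha\cap\partial D_\alpha$, the point $\tau+iT$ lies in $\Lambda\cap\Omega$, and $T=T^*$.*

*Proof* (i) Let $\kappa=\min_{[-\alpha,\alpha]}\varphi''$, which is positive by Lemma 1 applied with radius $\alpha'$. Put $A=\sup_{D_\alpha}(\varphi(x)-\operatorname{Re}\varphi(z))$ and $y_0=\alpha+\sqrt{2A/\kappa}$. The function

$$\varphi(x)-\min\{A,\tfrac\kappa2(y_0-|y|)_+^2\}$$

is admissible. Hence $\Lambda$ contains every point of $\Sigma_\alpha$ with $|y|\ge y_0$.

On $\Lambda\cap D_\alpha$ we have $\operatorname{Re}\varphi(z)=\varphi(x)$. This cannot hold on an open set, because $\varphi''>0$. So the open set $\operatorname{int}\Lambda$ misses $D_\alpha$, and hence its closure.

(ii) Put $w=\varphi(x)-U\ge0$.

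*Step 1: the disc.* The function $\psi(x)$ is subharmonic and agrees with $\operatorname{Re}\varphi$ on $\partial D_\alpha$. Hence $\psi(x)\le\operatorname{Re}\varphi(z)$ in $D_\alpha$. It follows that $\partial_y\operatorname{Re}\varphi\le0$ on the upper semicircle. This harmonic function vanishes on the real diameter, so it is nonpositive in the upper half disc.

By gluing, the function equal to $\operatorname{Re}\varphi$ in $D_\alpha$ and to $\psi(x)$ elsewhere is admissible. Therefore $U=\operatorname{Re}\varphi$ in $D_\alpha$, and $U\ge\psi(x)$ everywhere. A disc is non-thin at its boundary points (Ransford 1995, Sect. 3.8), so $U=\psi(x)$ on $\Sigma_\alpha\cap\partial D_\alpha$.

Since $\varphi''(\tau)>0$, these facts give $w(\tau+iy)>0$ for $0<y\le\gamma(\tau)$. As $\Lambda$ is closed, $\tau+iT\in\Lambda\cap\Omega$.

*Step 2: monotonicity.* Let $t>0$. On the lower boundary of $\Omega+it$, we have $U(z-it)=\psi(x)\le U(z)$. Gluing $U(z-it)$ to $U$ on $\Omega+it$ gives an admissible function. By maximality, $U(z-it)\le U(z)$ there. So $w$ is nonincreasing in $y$ on $\Omega$. In particular, $w(\tau+iy)=0$ for $y\ge T$.

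*Step 3: quadratic growth.* Poisson modification shows that $U$ is harmonic in $\Omega\setminus\Lambda$. At each $z_0\in\Lambda\cap\Omega$ we have the standard estimate

$$w(z)=O(|z-z_0|^2).\tag{12}$$

To see this, let $\ell(x)$ be the tangent to $\varphi$ at $\operatorname{Re}z_0$. On a small disc of radius $\rho$ about $z_0$, the function $v=\ell+C\rho^2-U$ is superharmonic and satisfies $v\ge w\ge0$. It is at most $C\rho^2$ on $\Lambda$, which contains $z_0$ and supports its Riesz measure. In the Riesz decomposition of $v$, the Green potential is at most $C\rho^2$ everywhere, by the maximum principle for potentials. The harmonic part is at most $3C\rho^2$ on the disc of radius $\rho/2$, by Harnack's inequality. This proves (12).

*Step 4: no vertical boundary segment.* Fix $T<y_1<y_2$. We claim that there are $x_j\downarrow\tau$, with $x_j>\tau$, such that $w(x_j+iy_1)=0$.

Otherwise, by Step 2, $U$ is harmonic in a rectangle $(\tau,\tau+\epsilon)\times(T,y_1)\subset\Omega\setminus\Lambda$. Let $\ell$ be the tangent to $\varphi$ at $\tau$. By (12) and Schwarz reflection, $U-\ell$ extends harmonically across the left side, where it vanishes together with its gradient. Hence $U=\ell$ in the rectangle.

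Fix $x\in(\tau,\tau+\epsilon)$. By real analyticity in $y$, the identity $w(x+iy)=\varphi(x)-\ell(x)>0$ persists up to the first contact point above the rectangle. Such a point exists by (i), and (12) fails there. This proves the claim.

On the vertical sides of the half strip $(\tau,x_j)\times(y_1,\infty)$, we now have $w=0$. On its base, (12) gives $w\le\frac\kappa2(y_2-y_1)^2$ for large $j$. We can therefore glue the subharmonic function $\varphi(x)-\frac\kappa2(y_2-y)_+^2$ to $U$ on this half strip. Maximality gives $w=0$ on $[\tau,x_j]\times[y_2,\infty)$.

The same argument applies to the left of $\tau$. Hence $T^*\le y_2$, and we let $y_2\downarrow T$. ∎

The last two lemmas supply a smoothed density and a perturbation that it dominates. For $\beta\in(\alpha,\alpha')$, put

$$q_n(u)=\frac{\Phi_n(\tau)e^{-\tau(ba+u)}}{\sigma\sqrt{2\pi b}},\qquad J_n(v)=\max_{|\xi|\le\beta}\{\xi v-\varphi_n(\xi)\}.\tag{13}$$

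Define $J$ in the same way from $\varphi$. Note that $\sup_{\mathbb R}|J_n-J|\to0$.

**Lemma 4** *Assume* (A$'$.1), (A.2) *and* (A.3), *and let $\beta\in(\alpha,\alpha')$. There are variables $Y_n$, independent of $S_n$, such that $\mathbb Ee^{zY_n}\to1$ uniformly on $D_\alpha$ and $S_n+Y_n$ has a density $p_n$ with the following properties. For some $c>0$ and all large $n$,*

$$p_n(s)\ge c\,b^{-3/2}e^{-bJ_n(s/b)}\quad\text{for all }s\in\mathbb R.\tag{14}$$

*Moreover,*

$$p_n(ba+u)=(1+o(1))\,q_n(u)\quad\text{uniformly for }|u|\le b^{1/4}.\tag{15}$$

*Proof* With probability $1/b$, let $Y_n$ have the Laplace density $\frac\beta2e^{-\beta|s|}$. Otherwise let it have law $\mathcal N(0,\nu_n^2)$, where $\nu_n\to0$ will be chosen. Since $\beta>\alpha$, the assertion about $\mathbb Ee^{zY_n}$ holds.

If $s=b\varphi_n'(\xi)$ with $|\xi|\le\beta$, then

$$\mathbb Ee^{-\beta|S_n-s|}\ge\frac{\Phi_n(\xi)e^{-\xi s}}{\sqrt{2\pi b\varphi''(\xi)}}\int e_{2\beta}\,d\mu_{n,\xi}.$$

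Apply Lemma 1, with radius $\alpha'$ and $K=[-\beta,\beta]$, to the minorant of $e_{2\beta}$ in $\mathcal B_\delta$ given by Lemma 2. Here $\Theta_n=0$, so the last integral is bounded below by a positive constant, uniformly in $\xi$. This proves (14) for these $s$.

For $s>s_1=b\varphi_n'(\beta)$, use $|S_n-s|\le|S_n-s_1|+s-s_1$ and the bound at $s_1$. The case $s<b\varphi_n'(-\beta)$ is symmetric.

For (15), put $u'=u+b(a-\varphi_n'(\tau))$, which is $o(\sqrt b)$ by Lemma 1(i). By (10), (11) and (A.3),

$$\int G(s-u')\,d\mu_{n,\tau}(s)\to\int G$$

uniformly for $|u|\le b^{1/4}$, for every $G\in\bigcup_\lambda\mathcal B_\lambda$.

This extends to every continuous $G$ with $G(s)=o(s^{-2})$ at infinity. Indeed, for each $\eta>0$ such a function is within $\eta/(1+s^2)$ of a member of $\bigcup_\lambda\mathcal B_\lambda$. Moreover, $1/(1+s^2)$ is bounded by a multiple of

$$\frac{\sin^2s}{s^2}+\frac{\cos^2s}{(s-\pi/2)^2}\in\mathcal B_2.$$

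Now take $G(s)=e^{-\tau s}k(s)$, where $k$ is the Laplace density or the density of $\mathcal N(0,\nu^2)$. We obtain

$$\frac{\mathbb E\,k(ba+u-S_n)}{q_n(u)}\to\int e^{-\tau s}k(s)\,ds$$

uniformly for $|u|\le b^{1/4}$. The Laplace component thus contributes $O(q_n(u)/b)$ to $p_n$. For the normal density the limit is $e^{\tau^2\nu^2/2}$. Letting $\nu_n\to0$ slowly enough gives (15). ∎

**Lemma 5** *Assume* (A$'$.1) *and* (A.2). *Let $g\ne0$ be a real Schwartz function such that $\widehat g$ has compact support $E$ with $\tau+iE\subset\operatorname{int}\Lambda$. Define $m_n$ by*

$$m_n(ba+u)=q_n(u)\,e^{-u^2/(b\sigma^2)}g(u).$$

*Fix a sufficiently small $\rho>0$, and put $W=\varphi'([\tau-\rho,\tau+\rho])$. There are $\beta\in(\alpha,\alpha')$, $c>0$ and real continuous functions $f_n$ such that, for large $n$,*

$$\Big|\int e^{zs}f_n(s)\,ds\Big|\le e^{b(\operatorname{Re}\varphi(z)-c)}\quad(z\in D_\alpha),\tag{16}$$

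$$|f_n(s)-m_n(s)\mathbf 1_W(s/b)|\le e^{-b(J(s/b)+c)}\quad(s\in\mathbb R).\tag{17}$$

*Proof* *Step 1: a peak function.* Let $d(z)=\operatorname{dist}(z,\tau+iE)$. Take $\rho$ so small that $Q=\{d\le2\rho\}\subset\operatorname{int}\Lambda$ and $\varphi''\ge3\sigma^2/4$ on $[\tau-2\rho,\tau+2\rho]$. A Gaussian integration gives

$$M_n(z):=\int e^{zs}m_n(s)\,ds=\frac{\Phi_n(\tau)e^{ba(z-\tau)}}{2\pi\sqrt2}\int\widehat g(t)\,e^{b\sigma^2(z-\tau+it)^2/4}dt.$$

The set $E$ is symmetric, and $\varphi(x)\ge\varphi(\tau)+a(x-\tau)+\frac38\sigma^2(x-\tau)^2$ for $|x-\tau|\le2\rho$. Hence, uniformly on this vertical strip,

$$|M_n(z)|\le\exp\{b[\varphi(x)-\sigma^2d(z)^2/8+o(1)]\}.\tag{18}$$

Put $c_0=\sigma^2\rho^2/8$. Choose a smooth function $\chi$ supported in $Q$, with $0\le\chi\le1$ and $\chi=1$ on $\{d\le\rho\}$.

*Step 2: a holomorphic correction.* For small $\epsilon>0$, put $\beta=\alpha+\epsilon$ and $V(z)=U(\alpha z/(\alpha+2\epsilon))$. Then $V$ is subharmonic on $\Sigma_{\alpha+2\epsilon}$. Let $L$ be twice the maximum of $|\varphi'|$ on $\{|z|\le(\alpha+\alpha')/2\}$. For small $\epsilon$,

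$$V\le\varphi(x)+L\epsilon\ \text{ on }\Sigma_{\alpha+2\epsilon},\qquad V\le\operatorname{Re}\varphi+L\epsilon\ \text{ on }D_{\alpha+2\epsilon},\qquad V\ge\varphi(x)-L\epsilon\ \text{ on }Q.$$

The last inequality holds because $Q$ is a compact subset of $\operatorname{int}\Lambda$. Fix $\epsilon$ so small that, in addition, $3L\epsilon\le c_0/2$ and $Q\cap D_{\alpha+2\epsilon}=\emptyset$. The latter is possible by Lemma 3(i).

Put $h_n=e^{-z^2}M_n\bar\partial\chi$. Hörmander's theorem (Hörmander 1990, Theorem 4.4.2) applies to any subharmonic weight on a plane domain. It gives a solution of $\bar\partial v_n=h_n$ on $\Sigma_{\alpha+2\epsilon}$ with

$$\int|v_n|^2e^{-2bV}(1+|z|^2)^{-2}\le\int|h_n|^2e^{-2bV}.$$

The function $h_n$ is supported where $\rho\le d\le2\rho$. By (18), the right side is at most $e^{-2b(c_0-L\epsilon-o(1))}$.

The solution is smooth. The Cauchy–Pompeiu formula, averaged over radii, gives

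$$|v_n(z)|\le C_\epsilon\Big(\|v_n\|_{L^2(z+D_\epsilon)}+\sup_{z+D_\epsilon}|h_n|\Big).$$

Therefore

$$|v_n(z)|\le(1+|z|^2)\exp\{b[\varphi(x)-c_0/2+o(1)]\}\qquad(|x|\le\beta).\tag{19}$$

For $z\in D_\alpha$, the disc $z+D_\epsilon$ lies in $D_{\alpha+2\epsilon}$, where $h_n=0$. So (19) holds there with $\operatorname{Re}\varphi(z)$ in place of $\varphi(x)$.

*Step 3: inversion.* The function $F_n=\chi M_n-e^{z^2}v_n$ is holomorphic in $\Sigma_{\alpha+2\epsilon}$. For each $n$ it is $O(e^{-y^2/2})$ on $\{|x|\le\beta\}$. Hence

$$f_n(s)=\frac1{2\pi}\int F_n(\xi+iy)e^{-(\xi+iy)s}dy$$

does not depend on $\xi\in[-\beta,\beta]$. It is $O(e^{-\beta|s|})$, and $\int e^{zs}f_n(s)\,ds=F_n(z)$ on $\Sigma_\beta$. Since $\chi=0$ on $D_\alpha$, (16) follows with $c=c_0/4$.

Given $s$, let $\xi$ attain the maximum defining $J(s/b)$. Then $s/b\in W$ exactly when $|\xi-\tau|\le\rho$.

If $s/b\in W$, then $f_n-m_n$ is the inverse transform, along $\operatorname{Re}z=\xi$, of $-(1-\chi)M_n-e^{z^2}v_n$. If $s/b\notin W$, then $f_n$ is the inverse transform of $\chi M_n-e^{z^2}v_n$. In either case, the term containing $M_n$ is supported where $d\ge\rho$ and $|x-\tau|\le2\rho$. By (18) and (19), the function being inverted has $L^1(dy)$ norm at most $e^{b(\varphi(\xi)-c)}$. This proves (17).

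Finally, replace $f_n$ by its real part. Both bounds are preserved, because $m_n$ is real and $\operatorname{Re}\varphi(\bar z)=\operatorname{Re}\varphi(z)$. ∎

## 4 Proofs

*Proof of Theorem 1.* For small $y\ne0$,

$$U(\tau+iy)\le\operatorname{Re}\varphi(\tau+iy)=\varphi(\tau)-\sigma^2y^2/2+o(y^2)<\varphi(\tau).$$

Thus $T>0$.

The functions $u_n=b^{-1}\log|\Phi_n|$ are subharmonic on $\Sigma_\alpha$. They satisfy $u_n(z)\le\varphi_n(x)$, and they converge to $\operatorname{Re}\varphi$ on $D_\alpha$. The upper semicontinuous regularization of $\limsup u_n$ is therefore admissible, so $\limsup u_n\le U$.

Fix $0<\delta<\lambda<T$. On the compact set $\{\tau+it:\delta\le|t|\le\lambda\}$, upper semicontinuity gives $\max U<C_1<\varphi(\tau)$ for some $C_1$. Hartogs' lemma, applied on the open set $\{U<C_1\}$, shows that $u_n\le C_1+o(1)$ uniformly on this compact set. Hence $\Delta_n(\tau;\delta,\lambda)$ is exponentially small in $b$.

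By (9) and (A.2),

$$R_n(a)=(1+o(1))\,\tau\int e_\tau(s-u)\,d\mu_{n,\tau}(s),\qquad u=b(a-\varphi_n'(\tau))=o(\sqrt b).$$

Apply (10) to the functions $G^\pm$ of Lemma 2. By (11) and dominated convergence, all limit points of $R_n(a)$ lie between $r_-(2\pi\tau/\lambda)$ and $r_+(2\pi\tau/\lambda)$. Let $\lambda\uparrow T$. ∎

Under (A.3), the last paragraph applies to every $\lambda$. This recovers Joutard's conclusion $R_n(a)\to1$.

*Proof of Theorem 2.* Lemma 3 shows that $\theta^*>0$, and that $\theta^*=\theta$ under (C). The sequence $Z_n+Y_n/b$ from Lemma 4 satisfies (A.1)–(A.3) with the same $\varphi$ and $H$. This settles the case $r=1$, so assume $r\ne1$.

*Step 1: the local profile.* We construct a real Schwartz function $g$ such that $\widehat g$ has compact support in $\{|t|>T^*\}$ and

$$\inf g>-1,\qquad 1+\tau\int_0^\infty e^{-\tau u}g(u)\,du=r.\tag{20}$$

Choose $\omega>T^*$ such that $r_-(\tau h)<r<r_+(\tau h)$, where $h=2\pi/\omega$. As $s_0$ runs through $(0,h)$, the number

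$$r'=\tau h\sum_{k\ge0}e^{-\tau(s_0+kh)}$$

runs through $(r_-(\tau h),r_+(\tau h))$. Choose $s_0$ so that $r$ lies strictly between 1 and $r'$.

The Fejér kernel $P_M(u)=\sum_{|k|<M}(1-|k|/M)e^{ik\omega(u-s_0)}$ is nonnegative. By Fejér's theorem, $\tau\int_0^\infty e^{-\tau u}P_M(u)\,du\to r'$ as $M\to\infty$.

Take a function $\chi_0$ with $0\le\chi_0\le1=\chi_0(0)$ and $\widehat\chi_0\in C_c^\infty$. For large $M$, then small $\epsilon$, and then a suitable $t_0\in(0,1)$, the function

$$g(u)=t_0\,(P_M(u)-1)\,\chi_0(\epsilon u)$$

has all the required properties.

Apply Lemma 5 to $g$, with $\rho$ as in its proof. Then apply Lemma 4 with the resulting $\beta$.

*Step 2: positivity.* Write $f_n(s)=m_n(s)\mathbf 1_W(s/b)+\zeta_n(s)$. By (14) and (17), $\zeta_n=o(p_n)$ uniformly on $\mathbb R$.

Let $s=ba+u$ with $s/b\in W$. For large $n$, the maximizer defining $J_n(s/b)$ lies in $[\tau-2\rho,\tau+2\rho]$, where $\varphi_n''\ge2\sigma^2/3$. Hence

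$$bJ_n(s/b)-\tau s+b\varphi_n(\tau)\le\frac{3(s-b\varphi_n'(\tau))^2}{4b\sigma^2}\le\frac{u^2}{b\sigma^2}+o(1).$$

The second inequality uses $\frac34(u+v)^2\le u^2+3v^2$ and Lemma 1(i).

By (14), it follows that $|m_n(s)|\le Cb\,|g(u)|\,p_n(s)$. Since $g$ is a Schwartz function, this is $o(p_n(s))$ uniformly for $|u|>b^{1/4}$. For $|u|\le b^{1/4}$, (15) gives $m_n(s)/p_n(s)=g(u)+o(1)$ uniformly.

As $\inf g>-1$, we conclude that $p_n+f_n>0$ on $\mathbb R$ for large $n$. By (16) at $z=0$, its integral is $1+o(1)$. Let $b\widetilde Z_n$ have density proportional to $p_n+f_n$. For the finitely many remaining $n$, take any normal law.

*Step 3: properties* (a)–(c). We have

$$\widetilde\Phi_n(z)=\frac{\Phi_n(z)\,\mathbb Ee^{zY_n}+\int e^{zs}f_n(s)\,ds}{1+\int f_n}.$$

Since $\varphi_n\to\varphi$ uniformly on $D_\alpha$, property (a) follows from Lemma 4 and (16).

For small $\kappa>0$, we have $bJ(s/b)\ge(\tau\pm\kappa)s-b\varphi(\tau\pm\kappa)$. Choose $\kappa$ with $\varphi(\tau\pm\kappa)\le\varphi(\tau)+c/2$. Then (17) gives

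$$\int e^{\tau s}|\zeta_n(s)|\,ds\le\frac2\kappa\,e^{b(\varphi(\tau)-c/2)}.\tag{21}$$

Also $\int e^{\tau s}|m_n(s)|\,ds\le\Phi_n(\tau)\|g\|_1/(\sigma\sqrt{2\pi b})$. Therefore

$$\widetilde\Delta_n(\tau;\delta,\lambda)\le2\Delta_n(\tau;\delta,\lambda)+O(b^{-1/2}),$$

which proves (b).

Since $Z_n+Y_n/b$ satisfies (A.1)–(A.3), we have $\int_{ba}^\infty p_n\sim q_n(0)/\tau$. By (21) and dominated convergence,

$$\int_{ba}^\infty f_n=q_n(0)\Big(\int_0^\infty e^{-\tau u}g(u)\,du+o(1)\Big).$$

The factor multiplying the probability in (4) is asymptotic to $\tau/q_n(0)$. So (20) gives (c).

For an endpoint $r$, take interior values $r_k\to r$ and the corresponding sequences $\widetilde Z_n^{(k)}$. If $k(n)\to\infty$ slowly enough, then $\widetilde Z_n^{(k(n))}$ satisfies (a) and (c). ∎

*Proof of Theorem 3.* (i) Cover $\varphi'(K)$ by $O(\sqrt b)$ intervals of radius $b^{-1/2}$, centered at points $\varphi'(\xi)$ with $\xi\in K$. Let $a'\in\varphi'(K)$ lie in one of them, and put $u=b(a'-\varphi_n'(\xi))=O(\sqrt b)$.

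Expand $I$ to second order at $\varphi'(\xi)$. By (9), (A.2) and Lemma 1(i), we have uniformly

$$R_n(a')=(1+o(1))\,\xi e^{u^2/(2b\varphi''(\xi))}\int e_\xi(s-u)\,d\mu_{n,\xi}(s).$$

The factor before the integral is bounded. If $d\mu_{n,\xi}$ is replaced by $e^{-s^2/(2b\varphi''(\xi))}ds$, the right side tends to 1 uniformly. Lemmas 1 and 2 therefore give

$$|R_n(a')-1|\le C\big(\lambda^{-1}+|\Theta_n^+(u)|+|\Theta_n^-(u)|\big)+o(1),$$

where $\Theta_n^\pm$ corresponds to $G^\pm$ and $C$ does not depend on $\lambda$.

Choose $\lambda$ with $C/\lambda<\eta/2$. By (7), (11) and Chebyshev's inequality, the values of $u$ for which $|R_n(a')-1|>\eta$ form a set of measure $O(b\varepsilon_n^2)$. The corresponding levels have measure $O(\varepsilon_n^2)$. Summing over the intervals proves (i).

(ii) The Rudin–Shapiro signs $\epsilon_j=\pm1$ satisfy

$$\Big|\sum_{j=0}^{L-1}\epsilon_je^{ijt}\Big|\le5\sqrt L$$

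for all $L\ge1$ and real $t$ (Rudin 1959). Choose a real Schwartz function $g\ne0$ with $|g(s)|\le1/(10(1+s^2))$ and with $\widehat g$ supported in $\{3\alpha\le|t|\le4\alpha\}$.

Put $N=\lceil\sqrt b\rceil$ and $L=\lceil b\varepsilon_n^2\rceil\le N$. For a constant $A\ge1$ to be fixed below, define

$$g_n(s)=\sum_{k\in\mathbb Z}\sum_{j=0}^{L-1}\epsilon_j\,g\big(s-A(kN+j)\big).$$

Then $|g_n|\le1/2$. Let $S_n$ have density proportional to $e^{-s^2/(2b)}(1+g_n(s))$.

The function $g_n$ has period $AN$. Its Fourier series is $\sum_mc_me^{it_ms}$, where

$$t_m=\frac{2\pi m}{AN},\qquad c_m=\frac{\widehat g(t_m)}{AN}\sum_{j=0}^{L-1}\epsilon_je^{-iAjt_m}=O(\varepsilon_n).$$

Only $O(\sqrt b)$ coefficients are nonzero. The transform $\Phi_n(z)$ is proportional to

$$e^{bz^2/2}+\sum_mc_me^{b(z+it_m)^2/2}.$$

For $|y|\le\alpha$ and $c_m\neq0$, the exponential in the $m$th term has modulus at most $e^{-3\alpha^2b/2}|e^{bz^2/2}|$. So (A.1) and (A.2) hold with $\varphi(z)=z^2/2$, $H=0$ and $\mathcal V=(-\alpha,\alpha)$. Moreover,

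$$\frac{|\Phi_n(\xi+it)|}{\Phi_n(\xi)}\le2e^{-bt^2/2}+C\varepsilon_n\sum_me^{-b(t+t_m)^2/2}.$$

The last sum is bounded, because the spacing of the $t_m$ has order $b^{-1/2}$. This proves (7).

Put $\Gamma(a',s)=a'\int_0^\infty e^{-a'u}g(s+u)\,du$. Integrating the density gives, uniformly for $a'\in K$,

$$R_n(a')-1=\sum_{k\in\mathbb Z}\sum_{j=0}^{L-1}\epsilon_j\,\Gamma\big(a',ba'-A(kN+j)\big)+o(1).\tag{22}$$

Fix $a_0$ in the interior of $K$. The Fourier transform of $\Gamma(a_0,\cdot)$ is $a_0\widehat g(t)/(a_0-it)$, which is not identically zero. Hence there are $s_0\in\mathbb R$ and $\kappa,\eta>0$ such that $[a_0-\kappa,a_0+\kappa]\subset K$ and

$$|\Gamma(a',s)|\ge3\eta\quad\text{for }|a'-a_0|\le\kappa,\ |s-s_0|\le\kappa.$$

Also $|\Gamma(a',s)|\le C/(1+s^2)$ uniformly for $a'\in K$. Fix $A>2\kappa$ so large that $\sum_{m\ne0}|\Gamma(a',s+Am)|\le\eta$ in the range just displayed.

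By (22), for large $n$ we have $|R_n(a')-1|>\eta$ whenever $|a'-a_0|\le\kappa$ and

$$|ba'-A(kN+j)-s_0|\le\kappa\quad\text{for some }k\in\mathbb Z,\ 0\le j<L.$$

These levels contain at least $c\sqrt b\,L$ disjoint intervals of length $2\kappa/b$. Since $L\ge b\varepsilon_n^2$, we obtain $B_n(\eta)\ge2c\kappa\sqrt b\,\varepsilon_n^2$. ∎
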